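\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}

\title{Decoding Rewards by Counting Visits:\\
A Short Proof for Inverse Markov Games with Entropy Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
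\maketitle

\begin{abstract}
Equilibrium play in a Markov game determines the rewards only up to a feasible set. Liao, Zhu, Fang, Yang and Tarokh showed that, in linear zero-sum Markov games with entropy regularization, this set can be learned from $T$ episodes with Hausdorff error $T^{-1/2}$, up to logarithms. We give a short proof of their theorem, for the same algorithm and threshold, using only the scalar inequalities of Chernoff and Hoeffding. The assumed sample size forces many visits to every state-action triple, and the ridge prediction at a triple visited $N$ times has weights whose squares sum to at most $1/N$. These two facts replace a self-normalized martingale bound, a covering argument and matrix concentration. The proof needs only one of the four original sample size conditions, permits a singular feature covariance, and removes the factors of $\log T$. Like the original proof, it gives the rate $T^{-1/2}$ when every feasible parameter set meets the interior of the norm ball. This tacit condition is necessary: in every other game the error of the algorithm has order $T^{-1/4}$.
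\end{abstract}

\section{Introduction}

Inverse reinforcement learning asks which rewards explain observed behavior \citep{ng}. Many rewards usually do, so a natural target is the whole feasible set \citep{metelli}. The same question arises for competing agents, such as rival firms or an attacker and a defender. \citet{liao} study it for two-player zero-sum Markov games in which the players follow the quantal response equilibrium (QRE). Their main theorem (``Sample complexity of constructing feasible reward set'', Section~3.3 of their paper) concerns an estimate $\wh\cR$ of the feasible reward set $\cR$, computed from $T$ episodes. With $S$ states, $m$ and $n$ actions, horizon $H$ and $d$ features, it states that with probability at least $1-3\delta$ the Hausdorff distance in the uniform metric satisfies
\begin{equation}\label{eq:original}
\begin{aligned}
D(\cR,\wh\cR)\lesssim\frac1{\sqrt T}\Bigl(&\sqrt{S(m+n)\log(HS/\delta)}\,\bigl(\sqrt{S(m+n)}+\log T\bigr)\\
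&+\bigl(\sqrt{Sd}+\sqrt{d\log T}\bigr)\log(mn)\Bigr).
\end{aligned}
\end{equation}

The heavier tools in their proof address two difficulties with the ridge estimate of the transition kernel. (i) The estimate is applied to infinitely many value functions, which depend on the data. They cover these functions by a net and apply the self-normalized bound of \citet{abbasi} at each point of the net. (ii) That bound involves a random Gram matrix. They compare it with the population covariance by the matrix McDiarmid inequality \citep{tropp} and a perturbation argument. We show that both difficulties can be avoided by counting visits.

\subsection{Major Contributions}

\begin{itemize}
\item An elementary proof: One of the hypotheses of \eqref{eq:original} implies that, with high probability, each triple $(s,a,b)$ receives at least half of its expected number of visits. The visit count bounds the weights of the ridge estimate in one line. A single $\ell_1$ deviation bound then handles both policies and the transition kernel, and it applies to all bounded value functions at once. The rest of the proof is deterministic. It also does without the entropy continuity inequality used by \citet{liao}.

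\item A stronger statement: Theorem~\ref{thm:main} has explicit constants. It drops the nonsingularity of the feature covariance and three of the four lower bounds on $T$. It yields the rate $(m+n)\sqrt{S\log(4HS/\delta)/T}$, which implies \eqref{eq:original} (Corollary~\ref{cor:rate}).

\item The exact range of validity: The constant in the original proof is finite only if the feasible parameter sets have positive radius, a condition that the original statement omits. Proposition~\ref{prop:boundary} shows that \eqref{eq:original} fails in every game that violates it. This proposition is not needed for the proof of the theorem.
\end{itemize}

\subsection{Related Work}

\paragraph{Inverse Game Theory.} The model, the algorithm and the theorem are due to \citet{liao}. We also keep the deterministic outline of their argument, which is to perturb the linear constraints, project onto the feasible set and substitute into the Bellman equation. We know of no other proof of their theorem. \citet{virk} allow an unknown regularization parameter and, as we do, use Lipschitz continuity of the value function. Their guarantee for Markov games assumes known transitions and a uniquely identified parameter. \citet{freihaut} characterize feasible rewards in Markov games, and \citet{barbara} find minimax rates for feasible payoff sets of bimatrix games under Nash play. Reward learning in games is also the subject of two recent preprints \citep{bergerault,meanfield}, whose proofs we have not compared with ours.

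\paragraph{Regression and Concentration.} Our ingredients are classical, and the contribution is to see that they suffice here. A design point repeated $N$ times has leverage at most $1/N$ \citep{cook}. Writing a ridge prediction as a weighted sum and applying a scalar inequality is familiar from linear bandits \citep{chu}. The union bound behind Lemma~\ref{lem:l1} is the usual one for empirical distributions \citep{weissman}, and $\ell_1$ control of transitions is standard in tabular reinforcement learning \citep{jaksch}.

\paragraph{Partial Identification.} \citet{cht} estimate identified sets by level sets of an empirical criterion, at a rate governed by the growth of the criterion away from the set. \citet{kaido} relate such growth conditions to constraint qualifications. The two rates below are an instance of this phenomenon.

\vspace{4pt}
{\noindent\bf Paper Organization.} Section~\ref{sec:games} describes the model and the algorithm and states the results. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} derives the results from two lemmas, which Appendix~\ref{app:lemmas} proves. Appendix~\ref{app:tools} records the scalar inequalities.

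\vspace{4pt}
{\noindent\bf Notations.} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. A matrix $X$ has operator norm $\|X\|_\op$ and Moore--Penrose inverse $X^\dagger$. Measures on a finite set are treated as vectors, $\mathbf 1_s$ is the point mass at $s$, and $\cH(p)=-\sum_ip_i\log p_i$. The symbol $\lesssim$ hides a constant factor, whose dependence on the game is specified in Corollary~\ref{cor:rate}.

\section{Entropy-Regularized Zero-Sum Markov Games}\label{sec:games}

\subsection{Background and Problem Formulation}

The game has $S$ states, action sets $[m]$ and $[n]$ with $m,n\ge2$, horizon $H$, discount factor $\gamma\in(0,1]$ and regularization parameter $\eta>0$. We abbreviate a state-action triple $(s,a,b)$ to $z$. The rewards $r_h(z)$ and the transition kernels $\bbP_h(\cdot|z)$ are unknown. For a function $f$ of the state, let $\bbP_hf(z)=\sum_{s'}\bbP_h(s'|z)f(s')$. The QRE $(\mu^*,\nu^*)$ and its value functions satisfy $V^*_{H+1}=0$, $Q_h^*=r_h+\gamma\bbP_hV^*_{h+1}$, and
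\begin{gather}
V_h^*(s)=\sum_{a,b}\mu_h^*(a|s)\nu_h^*(b|s)Q_h^*(s,a,b)+\eta^{-1}\cH(\mu_h^*(\cdot|s))-\eta^{-1}\cH(\nu_h^*(\cdot|s)),\label{eq:value}\\
\mu_h^*(a|s)\propto e^{\eta\sum_b\nu_h^*(b|s)Q_h^*(s,a,b)},\qquad
\nu_h^*(b|s)\propto e^{-\eta\sum_a\mu_h^*(a|s)Q_h^*(s,a,b)}.\label{eq:qre}
\end{gather}
The data are the triples $z_h^t=(s_h^t,a_h^t,b_h^t)$, $h\in[H]$, $t\in[T]$, from $T$ independent episodes of QRE play. Both assumptions below are among those of \citet{liao}.

\begin{assumption}[Linear structure]\label{as:linear}
There is a known feature map $\phi$ with values in $\bbR^d$ and $\|\phi(z)\|\le1$, and there is $R>0$, such that for every $h\in[H]$,
\[
\bbP_h(s'|z)=\phi(z)^\top\pi_h(s'),\qquad Q_h^*(z)=\phi(z)^\top\theta_h^*
\]
for some $\pi_h(s'),\theta_h^*\in\bbR^d$ with $\|\theta_h^*\|\le R$.
\end{assumption}

\begin{assumption}[State coverage]\label{as:cover}
Under QRE play, $\Pr(s_h=s)\ge C>0$ for all $h$ and $s$.
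\end{assumption}

Let $\xi_{h,1}=\min_{s,a}\mu_h^*(a|s)$ and $\xi_{h,2}=\min_{s,b}\nu_h^*(b|s)$, and let $\xi>0$ be the smallest of these numbers over all $h$. The players randomize independently given the state, so the law $\rho_h$ of the triple at step $h$ satisfies
\begin{equation}\label{eq:cover}
\rho_h(z)\ge C\xi^2\quad\text{for every }z.
\end{equation}
The feature covariance is $\Psi_h=\sum_z\rho_h(z)\phi(z)\phi(z)^\top$.

Taking logarithms in \eqref{eq:qre} shows that $\theta=\theta_h^*$ solves, for every $s$,
\begin{equation}\label{eq:system}
\begin{aligned}
\sum_b\nu_h^*(b|s)\bigl(\phi(s,a,b)-\phi(s,1,b)\bigr)^\top\theta&=\eta^{-1}\log\frac{\mu_h^*(a|s)}{\mu_h^*(1|s)},&&2\le a\le m,\\
\sum_a\mu_h^*(a|s)\bigl(\phi(s,a,b)-\phi(s,a,1)\bigr)^\top\theta&=-\eta^{-1}\log\frac{\nu_h^*(b|s)}{\nu_h^*(1|s)},&&2\le b\le n.
\end{aligned}
\end{equation}
We write this system as $X_h\theta=y_h$. Let $\Phi_1$ be the matrix with columns $\phi(s,a,b)-\phi(s,1,b)$, indexed by the triples with $a\ge2$. Let $\Phi_2$ have columns $\phi(s,a,b)-\phi(s,a,1)$, indexed by the triples with $b\ge2$.

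\begin{definition}[Feasible sets]
Let $\Theta_h=\{\theta:X_h\theta=y_h,\ \|\theta\|\le R\}$. For a sequence $\theta=(\theta_1,\dots,\theta_H)$, define $V_h^\theta$ by \eqref{eq:value} with $\phi^\top\theta_h$ in place of $Q_h^*$, and put $V^\theta_{H+1}=0$. The feasible reward set is
\[
\cR=\{r^\theta:\theta\in\Theta_1\times\dots\times\Theta_H\},\qquad r_h^\theta=\phi^\top\theta_h-\gamma\bbP_hV^\theta_{h+1}.
\]
\end{definition}

The set $\Theta_h$ is a ball in the affine space $\{X_h\theta=y_h\}$, with center $X_h^\dagger y_h$ and radius
\[
\tau_h=\bigl(R^2-\|X_h^\dagger y_h\|^2\bigr)^{1/2}.
\]
In particular, $\tau_h>0$ whenever $\|\theta_h^*\|<R$. We compare rewards by $D(r,r')=\max_h\|r_h-r_h'\|_\infty$, and we also write $D$ for the induced Hausdorff distance between sets of rewards.

\subsection{Learning Reward Functions from Actions}

Algorithm~2 of \citet{liao} takes thresholds $\kappa_h>0$ and a ridge parameter $\lambda>0$. It has four steps.
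\begin{enumerate}
\item Let $\wh\mu_h(\cdot|s)$ and $\wh\nu_h(\cdot|s)$ be the action frequencies among the episodes with $s_h^t=s$. Define $\wh X_h$, $\wh y_h$ and $\wh V_h^\theta$ by substituting them for $\mu_h^*$ and $\nu_h^*$, with $\wh V^\theta_{H+1}=0$.
\item Form the confidence sets $\wh\Theta_h=\{\theta:\|\wh X_h\theta-\wh y_h\|^2\le\kappa_h,\ \|\theta\|\le R\}$.
\item For $h<H$, estimate the transition kernel by the signed measure
\[
\wh\bbP_h(\cdot|z)=\sum_{t=1}^T\phi(z)^\top\Lambda_h^{-1}\phi(z_h^t)\,\mathbf 1_{s_{h+1}^t},\qquad
\Lambda_h=\lambda I_d+\sum_{t=1}^T\phi(z_h^t)\phi(z_h^t)^\top.
\]
\item Return $\wh\cR=\{\wh r^{\,\theta}:\theta\in\wh\Theta_1\times\dots\times\wh\Theta_H\}$, where $\wh r_h^{\,\theta}=\phi^\top\theta_h-\gamma\wh\bbP_h\wh V^\theta_{h+1}$ and the last term is zero for $h=H$.
\end{enumerate}
If some frequency is zero or undefined, the output may be arbitrary. This does not happen on the event considered below. As in the original proof, the same $\theta_h$ is used in the Q-function and the V-function at step $h$. Replacing both $\cR$ and $\wh\cR$ by the products of their stepwise projections cannot increase $D$, so our upper bounds cover that convention too.

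\subsection{Theoretical Guarantees}

Fix $\delta\in(0,1)$, and put $k=\max\{m,n\}$ and $L=\log(4HS/\delta)$. Our only requirement on the sample size is
\begin{equation}\label{eq:T}
T\ge\frac{16kL}{C\xi^2},
\end{equation}
which is the second of the four conditions imposed by \citet{liao}. The errors of the policies and of the transition kernel will be at most
\[
\epsilon=2\sqrt{\frac{kL}{CT}}\qquad\text{and}\qquad
\epsilon_P=\sqrt{\frac{2\beta}{T}}\Bigl(\sqrt{2(S+L+\log(mn))}+K\sqrt\lambda\Bigr),
\]
where
\[
\beta=\min\Bigl\{\frac1{C\xi^2},\ \max_h\|\Psi_h^{-1}\|_\op\Bigr\},\qquad
K=\max_h\max_{\|f\|_\infty\le1}\Bigl\|\sum_sf(s)\pi_h(s)\Bigr\|.
\]
Here $\|\Psi_h^{-1}\|_\op=\infty$ if $\Psi_h$ is singular. Note that \eqref{eq:T} says exactly that $\epsilon\le\xi/2$. All of the probability in the proof is contained in the next lemma.

\begin{lemma}[Concentration of policies and transitions]\label{lem:conc}
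Under Assumptions~\ref{as:linear} and~\ref{as:cover} and condition \eqref{eq:T}, the following event $\cE$ has probability at least $1-\delta$:
\begin{align*}
\|\wh\mu_h(\cdot|s)-\mu_h^*(\cdot|s)\|_1\le\epsilon,\quad\|\wh\nu_h(\cdot|s)-\nu_h^*(\cdot|s)\|_1&\le\epsilon&&\text{for all $h\in[H]$ and all $s$},\\
\|\wh\bbP_h(\cdot|z)-\bbP_h(\cdot|z)\|_1&\le\epsilon_P&&\text{for all $h<H$ and all $z$}.
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:conc}.\end{proof}

The threshold of order $T^{-1}$ that \citet{liao} prescribe, in the corollary preceding their theorem, is
\begin{equation}\label{eq:kappa}
\kappa_h^0=2\epsilon^2\Bigl(R^2\|\Phi_1\|_\op^2+R^2\|\Phi_2\|_\op^2+\frac{4Sm}{\eta^2\xi_{h,1}^2}+\frac{4Sn}{\eta^2\xi_{h,2}^2}\Bigr).
\end{equation}
(Their $\epsilon$ is half of ours.) We allow any $\kappa_h\ge\kappa_h^0$, and we put
\[
\alpha_h=2\|X_h^\dagger\|_\op\sqrt{\kappa_h},\qquad
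\Delta_h=\min\bigl\{R\alpha_h/\tau_h,\ \sqrt{2R\alpha_h}\bigr\},
\]
where the first entry of the minimum is $\infty$ if $\tau_h=0$.

\begin{lemma}[Error of the parameter sets]\label{lem:sets}
In the setting of Lemma~\ref{lem:conc}, let $\kappa_h\ge\kappa_h^0$. On $\cE$, we have $\Theta_h\subseteq\wh\Theta_h$, and every point of $\wh\Theta_h$ lies within Euclidean distance $\Delta_h$ of $\Theta_h$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sets}.\end{proof}

Substituting the two lemmas into the Bellman equation gives the main result.

\begin{theorem}[Error of the feasible reward set]\label{thm:main}
Suppose that Assumptions~\ref{as:linear} and~\ref{as:cover} and condition \eqref{eq:T} hold. Let $\lambda>0$, let $\kappa_h\ge\kappa_h^0$ for all $h$, and put $B=R+\eta^{-1}\log(2/\xi)$. Then on $\cE$, and hence with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
D(\cR,\wh\cR)\le2\max_h\Delta_h+B(2\epsilon+\epsilon_P).
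\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:thm}.\end{proof}

\begin{corollary}[The theorem of Liao et al.]\label{cor:rate}
Suppose in addition that $\tau_h>0$ and $\kappa_h^0\le\kappa_h\lesssim\kappa_h^0$ for all $h$. Then with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
D(\cR,\wh\cR)\lesssim(m+n)\sqrt{\frac{S\log(4HS/\delta)}{T}}.
\end{equation}
The constant depends only on $C$, $\xi$, $\eta$, $R$ and on upper bounds for $\lambda$, $K$, $\|\Phi_i\|_\op$, $\|X_h^\dagger\|_\op/\tau_h$ and $\kappa_h/\kappa_h^0$. If every $\Psi_h$ is nonsingular, as \citet{liao} assume, then $K^2\le\max_h\|\Psi_h^{-1}\|_\op$, and \eqref{eq:original} follows.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

With $K$ bounded in this way, every quantity hidden in \eqref{eq:rate} is also hidden in \eqref{eq:original}. In both bounds these quantities may vary with the size of the game; for example, $C\le1/S$. The explicit bound \eqref{eq:main} shows the full dependence. It also shows that counting visits does not inflate the constants in the transition error. Indeed, $\beta\le\max_h\|\Psi_h^{-1}\|_\op$, and $B\le3R+\eta^{-1}\log(mn)$ because \eqref{eq:qre} gives $\xi\ge e^{-2\eta R}/k$.

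\subsection{The Boundary Case}

The condition $\tau_h>0$ enters the original proof in its Appendices~C.1 and~C.2, where the inequality $\sqrt{a+b}-\sqrt a\le b/(2\sqrt a)$ is applied with $a=\tau_h^2$. No proof can remove it.

\begin{proposition}[Exact rate at zero radius]\label{prop:boundary}
Fix $\delta$, $\lambda$ and a game satisfying Assumptions~\ref{as:linear} and~\ref{as:cover}, and use the thresholds \eqref{eq:kappa}. If $\tau_h=0$ for some $h$, then there are $c_1,c_2>0$ such that for all large $T$, with probability at least $1-\delta$,
\[
c_1T^{-1/4}\le D(\cR,\wh\cR)\le c_2T^{-1/4}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:boundary}.\end{proof}

For $\delta<1/4$ this contradicts \eqref{eq:original}. Corollary~\ref{cor:rate} therefore covers every game for which the original theorem is true.

The boundary case does occur under the hypotheses that \citet{liao} state. Take $H=S=\eta=1$, $m=n=d=2$, $R=3$, and
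\[
\phi(s,a,b)=\bigl(1/\sqrt2,\ (a-1)/3\bigr)^\top,\qquad\pi_1(s)=(\sqrt2,0)^\top,\qquad r_1(s,a,b)=a-1.
\]
The reward is linear with values in $[0,1]$, we have $\|\pi_1(s)\|=\sqrt d$, and $\Psi_1$ is nonsingular. The system \eqref{eq:system} says that the second coordinate of $\theta$ equals $3$, so $\tau_1=0$.

\section{Conclusion}\label{sec:conclusion}

A sample large enough to estimate the logarithms of the equilibrium policies is also large enough to visit every triple often. The guarantee of \citet{liao} for the feasible reward set then follows from scalar concentration and Euclidean geometry. Our argument relies on state coverage. It does not address their separate result for a second algorithm, based on maximum likelihood, in which coverage is replaced by a parametric model of the policies.

\appendix

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
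\begin{proof}
Work on $\cE$. Let $\theta$ and $\theta'$ be two sequences of parameters, each parameter of norm at most $R$. Put $\zeta_h=\|\phi^\top(\theta_h'-\theta_h)\|_\infty$, which is at most $\|\theta_h'-\theta_h\|$, and put $\zeta_{H+1}=0$.

\paragraph{Bounding the V-functions.} We claim that
\begin{equation}\label{eq:V}
\|\wh V_h^{\theta'}\|_\infty\le B,\qquad\|\wh V_h^{\theta'}-V_h^{\theta}\|_\infty\le2B\epsilon+\zeta_h.
\end{equation}
The first bound holds because $|\phi^\top\theta_h'|\le R$ and both entropies lie in $[0,\log k]$, with $k\le1/\xi$. For the second, replace the two estimated policies by the true ones, one at a time. Each replacement changes the bilinear term of \eqref{eq:value} by at most $R\epsilon$. Since $\epsilon\le\xi/2$, every distribution $p$ on the segment from the estimate to the truth has entries in $[\xi/2,1]$. The derivative of $\cH$ at $p$ in a direction $g$ with $\sum_ig_i=0$ is $-\sum_ig_i\log p_i$, so each replacement changes the entropy by at most $\epsilon\log(2/\xi)$. The two replacements therefore cost at most $2B\epsilon$. Replacing $\theta_h'$ by $\theta_h$ then costs at most $\zeta_h$.

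\paragraph{Bounding the rewards.} By definition,
\[
\wh r_h^{\,\theta'}-r_h^\theta=\phi^\top(\theta_h'-\theta_h)-\gamma(\wh\bbP_h-\bbP_h)\wh V_{h+1}^{\theta'}-\gamma\bbP_h\bigl(\wh V_{h+1}^{\theta'}-V_{h+1}^{\theta}\bigr),
\]
where the last two terms vanish for $h=H$. The bound on $\wh\bbP_h-\bbP_h$ in $\cE$ and \eqref{eq:V} give
\begin{equation}\label{eq:reward}
\Bigl|\,\|\wh r_h^{\,\theta'}-r_h^\theta\|_\infty-\zeta_h\Bigr|\le\zeta_{h+1}+B(2\epsilon+\epsilon_P).
\end{equation}
Now apply Lemma~\ref{lem:sets}. Given $r^\theta\in\cR$, we may take $\theta'=\theta$. Given $\wh r^{\,\theta'}\in\wh\cR$, we take $\theta_h$ to be the point of $\Theta_h$ nearest to $\theta_h'$. In both cases $\zeta_h\le\Delta_h$ for all $h$, and \eqref{eq:reward} proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:cor}
\begin{proof}
By \eqref{eq:kappa}, $\Delta_h\le R\alpha_h/\tau_h\lesssim\epsilon\sqrt{Sk}\lesssim k\sqrt{SL/T}$. Also $\epsilon+\epsilon_P\lesssim\sqrt{kSL/T}$. So \eqref{eq:main} gives \eqref{eq:rate}.

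If $\|f\|_\infty\le1$, the vector $g=\sum_sf(s)\pi_h(s)$ satisfies $|\phi^\top g|=|\bbP_hf|\le1$. Hence $g^\top\Psi_hg\le1$ and $\|g\|^2\le\|\Psi_h^{-1}\|_\op$, which bounds $K$. Finally, \eqref{eq:original} has content only for $\delta<1/3$, and then $L\le3\log(HS/\delta)$. The right side of \eqref{eq:rate} is then at most $\sqrt3\,S(m+n)\sqrt{\log(HS/\delta)/T}$, which is $\sqrt3$ times the first term of \eqref{eq:original}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:boundary}}\label{app:boundary}
\begin{proof}
Work on $\cE$. The upper bound follows from \eqref{eq:main}. For the lower bound, fix $h$ with $\tau_h=0$. Then $\Theta_h=\{\theta_h^*\}$, where $\theta_h^*=X_h^\dagger y_h$ has norm $R$. In particular, $y_h\ne0$. The vector $u=\sum_s\pi_h(s)$ satisfies $\phi(z)^\top u=1$ for all $z$. Hence $X_hu=0$, and so $u\perp\theta_h^*$.

The middle expression in \eqref{eq:residual} below equals $c^2\kappa_h^0$ for some $c\in(0,1)$ that does not depend on $T$. Put $x=(1-c)\sqrt{\kappa_h^0}/\|y_h\|$. This is a positive constant times $T^{-1/2}$, so $x\le1$ for large $T$. Define
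\[
\theta_h'=(1-x)\theta_h^*+R\sqrt x\,\frac{u}{\|u\|},\qquad\theta_j'=\theta_j^*\quad(j\ne h).
\]
Then $\|\theta_h'\|^2=R^2((1-x)^2+x)\le R^2$. By \eqref{eq:residual},
\[
\|\wh X_h\theta_h'-\wh y_h\|\le x\|y_h\|+c\sqrt{\kappa_h^0}=\sqrt{\kappa_h^0}.
\]
Thus $\wh r^{\,\theta'}\in\wh\cR$. Every feasible sequence $\theta$ has $\theta_h=\theta_h^*$. Summing \eqref{eq:reward} over the steps $h,\dots,H$ therefore gives
\[
R\sqrt x/\|u\|-Rx\le\zeta_h\le H\bigl(D(\wh r^{\,\theta'},r^\theta)+B(2\epsilon+\epsilon_P)\bigr)
\]
for all $r^\theta\in\cR$. Since $x$, $\epsilon$ and $\epsilon_P$ all have order $T^{-1/2}$, the lower bound follows.
\end{proof}

\section{Proof of Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
\begin{proof}
Let $N_h(z)$ and $N_h(s)$ count the visits at step $h$ to the triple $z$ and to the state $s$. We use $k\ge2$, $L\ge\log4$ and $HSe^{-L}=\delta/4$.

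\paragraph{Step I: Visit counts.} By \eqref{eq:cover} and \eqref{eq:T}, the binomial variable $N_h(z)$ has mean $T\rho_h(z)\ge16kL$. By the Chernoff bound, it falls below half of its mean with probability at most $e^{-2kL}\le4^{-k}e^{-L}\le e^{-L}/(mn)$. So, outside an event of probability at most $\delta/4$,
\begin{equation}\label{eq:counts}
N_h(z)\ge T\rho_h(z)/2\quad\text{for all $h$ and $z$}.
\end{equation}
By summation, \eqref{eq:counts} implies $N_h(s)\ge CT/2$ and $\Lambda_h\succeq(T/2)\Psi_h$.

\paragraph{Step II: Policies.} Fix $h$ and $s$, and condition on the states $(s_h^t)_{t\in[T]}$. If $N_h(s)\ge1$, apply Lemma~\ref{lem:l1} to one player's actions at $s$, with equal weights $1/N_h(s)$ and $x=L$. Since $k\log2+L\le kL$, the $\ell_1$ error of that player's frequencies exceeds $\sqrt{2kL/N_h(s)}$ with probability at most $e^{-L}$. These $2HS$ events have total probability at most $\delta/2$. When \eqref{eq:counts} holds, $\sqrt{2kL/N_h(s)}\le\epsilon$.

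\paragraph{Step III: Transitions.} Fix $h<H$ and $z$, and put
\[
v=\Lambda_h^{-1}\phi(z),\qquad w_t=v^\top\phi(z_h^t),\qquad\ell=v^\top\phi(z).
\]
Expanding $\Lambda_h$ in the identities $\phi(z)=\Lambda_hv$ and $\ell=v^\top\Lambda_hv$ gives
\begin{equation}\label{eq:ridge}
\phi(z)=\sum_tw_t\phi(z_h^t)+\lambda v,\qquad\ell=\|w\|^2+\lambda\|v\|^2.
\end{equation}
Every episode with $z_h^t=z$ has weight $w_t=\ell$. Hence $N_h(z)\ell^2\le\|w\|^2\le\ell$, and so
\begin{equation}\label{eq:leverage}
N_h(z)\,\ell\le1.
\end{equation}
When \eqref{eq:counts} holds, this gives $\ell\le2/(C\xi^2T)$, while $\Lambda_h\succeq(T/2)\Psi_h$ gives $\ell\le2\|\Psi_h^{-1}\|_\op/T$. Thus $\ell\le2\beta/T$.

By definition, $\wh\bbP_h(\cdot|z)=\sum_tw_t\mathbf 1_{s_{h+1}^t}$. Taking the inner product of the first identity in \eqref{eq:ridge} with $\pi_h(\cdot)$, we obtain
\[
\wh\bbP_h(\cdot|z)-\bbP_h(\cdot|z)=\sum_tw_t\bigl(\mathbf 1_{s_{h+1}^t}-\bbP_h(\cdot|z_h^t)\bigr)-\lambda v^\top\pi_h(\cdot).
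\]
The last term has $\ell_1$ norm at most $\lambda K\|v\|\le K\sqrt{\lambda\ell}$. For the sum, condition on $(z_h^t)_{t\in[T]}$. The weights are then fixed. Because the episodes are independent, the next states are independent with laws $\bbP_h(\cdot|z_h^t)$. By Lemma~\ref{lem:l1} and $\|w\|^2\le\ell$, the $\ell_1$ norm of the sum exceeds $\sqrt{2\ell(S+L+\log(mn))}$ with probability at most $e^{-L}/(mn)$. Over all $h$ and $z$, these events have total probability at most $\delta/4$. When $\ell\le2\beta/T$, the two bounds add up to at most $\epsilon_P$.

None of the probability estimates was conditioned on \eqref{eq:counts}. A union bound over the three steps gives $\Pr(\cE)\ge1-\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sets}}\label{app:sets}
\begin{proof}
Work on $\cE$, and let $\theta\in\bbR^d$ satisfy $\|\theta\|\le R$.

\paragraph{Comparing the residuals.} Consider the row $(s,a)$ in the first line of \eqref{eq:system}. By the Cauchy--Schwarz inequality, the square of this entry of $(\wh X_h-X_h)\theta$ is at most $\epsilon^2\sum_b(\Phi_1^\top\theta)_{s,a,b}^2$. Since $\epsilon\le\xi/2$, all entries of $\wh\mu_h$ and $\mu_h^*$ lie in $[\xi_{h,1}/2,1]$, where the logarithm is $(2/\xi_{h,1})$-Lipschitz. So the same entry of $\wh y_h-y_h$ has absolute value at most $2\epsilon/(\eta\xi_{h,1})$. The second line of \eqref{eq:system} is symmetric. Summing over the rows,
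\begin{equation}\label{eq:residual}
\begin{aligned}
&\bigl\|(\wh X_h\theta-\wh y_h)-(X_h\theta-y_h)\bigr\|^2\\
&\qquad\le2\epsilon^2\Bigl(R^2\|\Phi_1\|_\op^2+R^2\|\Phi_2\|_\op^2+\frac{4S(m-1)}{\eta^2\xi_{h,1}^2}+\frac{4S(n-1)}{\eta^2\xi_{h,2}^2}\Bigr)\le\kappa_h.
\end{aligned}
\end{equation}
Hence $\Theta_h\subseteq\wh\Theta_h$, and every $\theta\in\wh\Theta_h$ satisfies $\|X_h\theta-y_h\|\le2\sqrt{\kappa_h}$.

\paragraph{Projecting onto the feasible set.} Write $\theta\in\wh\Theta_h$ as $\theta^0+p+q$, where $\theta^0=X_h^\dagger y_h$ and $p=X_h^\dagger(X_h\theta-y_h)$. Then $\|p\|\le\alpha_h$, and $q\in\ker X_h$ is orthogonal to $\theta^0$ and $p$. Since $\Theta_h$ is the ball of radius $\tau_h$ about $\theta^0$ in $\theta^0+\ker X_h$,
\[
\dist(\theta,\Theta_h)^2=\|p\|^2+g^2,\qquad g=\max\{\|q\|-\tau_h,0\}.
\]
If $g=0$, the distance is $\|p\|\le\min\{\alpha_h,2R\}\le\Delta_h$. Otherwise $\|q\|=\tau_h+g$, and expanding $\|\theta\|^2\le R^2=\|\theta^0\|^2+\tau_h^2$ gives
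\[
\|p\|^2+g^2+2\tau_hg\le-2p^\top\theta^0\le2\|\theta^0\|\alpha_h.
\]
So the squared distance is at most $2R\alpha_h$. If $\tau_h>0$, the same inequality gives $g\le\|\theta^0\|\alpha_h/\tau_h$, and the squared distance is at most $\alpha_h^2(1+\|\theta^0\|^2/\tau_h^2)=(R\alpha_h/\tau_h)^2$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:tools}

The two inequalities in the next lemma are the only results that we quote without proof.

\begin{lemma}[Chernoff and Hoeffding bounds]\leavevmode
\begin{enumerate}
\item[(i)] If $N$ is a binomial random variable, then $\Pr(N\le\bbE N/2)\le e^{-\bbE N/8}$ \citep[Theorem~4.5]{mitzenmacher}.
\item[(ii)] If $Z_1,\dots,Z_N$ are independent and $Z_t$ takes values in an interval of length $c_t$, then for every $u>0$ we have $\Pr\bigl(\sum_t(Z_t-\bbE Z_t)\ge u\bigr)\le\exp\bigl(-2u^2/\sum_tc_t^2\bigr)$ \citep[Theorem~2]{hoeffding}.
\end{enumerate}
\end{lemma}

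\begin{lemma}[Weighted $\ell_1$ deviation]\label{lem:l1}
Let $Y_1,\dots,Y_N$ be independent, with laws $p_1,\dots,p_N$ on $[J]$. For fixed $w\in\bbR^N$ and $x>0$, with probability at least $1-e^{-x}$,
\[
\Bigl\|\sum_tw_t(\mathbf 1_{Y_t}-p_t)\Bigr\|_1\le\|w\|\sqrt{2(J\log2+x)}.
\]
\end{lemma}
\begin{proof}
We may assume $w\ne0$. The left side is the maximum of $\sum_tw_t(f(Y_t)-\bbE f(Y_t))$ over the $2^J$ functions $f:[J]\to\{-1,1\}$. By Hoeffding's inequality with $c_t=2|w_t|$, each of these sums exceeds the right side with probability at most $2^{-J}e^{-x}$.
\end{proof}

\end{document}
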